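# Optimal Rescaling in Relaxation Algorithms for the Linear Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betke's polynomial relaxation algorithm encloses the feasible set in a spherical simplex of small inradius and then enlarges it by a linear transformation. We ask how large an increase of volume can be guaranteed from the inradius, and we determine it exactly for every dimension $d$ and every inradius. An increase can be guaranteed precisely if the sine of the inradius is less than $1/\sqrt{d+1}$. The regular simplex is the worst case down to a critical inradius of order $(d\ln d)^{-1/2}$, but not below it. An explicit transformation attains the optimum, and no rule which is independent of the coordinates needs asymptotically fewer rescalings. As a consequence the known bounds for rescaled relaxation improve by a factor of about $d$.

## 1 Introduction

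After homogenization the linear feasibility problem becomes a problem on the unit sphere $S^d\subset\mathbb R^{d+1}$. An instance $A$ consists of normals $a_1,\dots,a_n\in S^d$, and we look for a point of
$$P_A=\{x\in S^d\mid a_i^Tx\ge 0,\ i=1,\dots,n\}.$$
We assume $d\ge2$ and put $\rho_A=\max_{x\in S^d}\min_i a_i^Tx$. If $P_A$ has interior points, then $\rho_A$ is the sine of its spherical inradius.

Betke [B] obtained a polynomial algorithm by alternating two operations. A relaxation procedure, related to that of Wolfe [W], finds either a feasible point or a convex combination of normals of length at most $\delta$. This takes at most $\lceil\delta^{-2}\rceil$ steps. In the second case a linear transformation increases the volume of $P_A$, and the procedure starts again.

The speed of such an algorithm depends on how large $\delta$ may be and on how much volume is gained. Betke's transformation needs $\delta$ of order $d^{-3/2}$. Peña and Soheili [PS] combined it with a smoothed perceptron, and Dunagan and Vempala [DV] found a different, randomized rescaling. Hoberg and Rothvoss [HR] and Dadush, Végh and Zambelli [DVZ] raised the threshold to order $1/d$.

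Each of these papers verifies that some particular transformation works. Behind them lies an extremal question, which seems not to have been posed. *If all linear transformations are admitted, what gain of volume does a given $\delta$ guarantee, and which configurations of normals are the worst?*

We answer this question by a closed formula for the optimal gain $\Gamma_d(\delta)$ (Theorem 2.6). We also show that $\Gamma_d(\delta)$ governs the algorithm itself and not just its analysis. Among rules independent of the coordinates, the best possible worst-case number of rescalings on instances with $\rho_A\ge\rho$ is asymptotic to $d\ln(1/\rho)/\ln\Gamma_d(\delta)$ (Theorem 3.4). The resulting orders of complexity are as follows, where each entry is to be multiplied by $\ln(2/\rho_A)$.

| | calls of a separation oracle | operations for $n>d$ given normals |
|---|---|---|
| [B] | $d^4$ | |
| [DVZ], cf. [HR] | $d^3$ | $n^2d^2$ or $nd^3\sqrt{\ln n}$ |
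| Theorems 3.2, 4.2 | $d^2$ | $n^2d$, or $nd^2\ln n$ in expectation |

This comparison concerns rescaled relaxation. Cutting plane and interior point methods have still better bounds, see [JLSW], [BLSS] and the recent [X]. We count arithmetic operations and square roots on real numbers and do not discuss rounding.

Section 2 determines the optimal gain. Section 3 puts the optimal transformation into Betke's algorithm and proves the matching lower bound. Section 4 treats the cost of the computations and gives a cheaper transformation of rank two.

## 2 The gain of a transformation

We write $V$ for the volume on $S^d$, normalized by $V(S^d)=1$, and $e_1,\dots,e_{d+1}$ for the standard basis. A nonsingular matrix $B$ acts on $S^d$ by $x\mapsto Bx/\|Bx\|$. It takes $P_A$ to the feasible set of the instance with normals $B^{-T}a_i/\|B^{-T}a_i\|$. The image of a measurable set $X\subset S^d$ has volume $\int_XJ_B\,dV$, where
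$$J_B(x)=\frac{|\det B|}{\|Bx\|^{d+1}}.$$
This follows by computing the volume of $\{tx\mid x\in X,\ 0\le t\le1/\|Bx\|\}$ in polar coordinates.

The following notions are taken from [B].

**Definition 2.1.** An affinely independent set $Q=\{a_1,\dots,a_m\}\subset S^d$ is *nearly positively spanning* if the point $y$ of its affine hull nearest to the origin lies in its convex hull. Its *deficiency* is $\operatorname{def}Q=\|y\|$. Its *polar set* is $Q^*=\{x\in S^d\mid a_i^Tx\ge0,\ i=1,\dots,m\}$.

If $\operatorname{def}Q=\delta>0$, then $Q$ is linearly independent and
$$y=\sum\lambda_ia_i,\qquad \lambda_i\ge0,\qquad\sum\lambda_i=1,\qquad a_i^Ty=\delta^2\ \text{ for all } i.\tag{1}$$
The set $Q^*$ has incenter $y/\delta$ and inradius $\arcsin\delta$. From $Q$ we learn only that $P_A\subset Q^*$, and $P_A$ may be a tiny set anywhere in $Q^*$. This leads to

**Definition 2.2.** The *gain* of $B$ on $Q$ is $\gamma(B,Q)=\min_{x\in Q^*}J_B(x)$. For $0<\delta<1$ the *optimal gain* is
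$$\Gamma_d(\delta)=\inf_Q\ \sup_B\ \gamma(B,Q),$$
where $Q$ ranges over the nearly positively spanning subsets of $S^d$ with deficiency $\delta$.

If $Q^*$ contains linearly independent points $v_1,\dots,v_{d+1}$, then Hadamard's inequality for $Bv_1,\dots,Bv_{d+1}$ gives
$$\gamma(B,Q)\le|\det(v_1,\dots,v_{d+1})|^{-1}\quad\text{for every }B.\tag{2}$$

From now on $\kappa=\delta^{-2}-1$. Let $\Delta=\{p\in\mathbb R^d\mid p\ge0,\ \sum p_i=1\}$ and
$$F(p,s)=(1-s)\prod_{i=1}^d(1+s\kappa p_i^2),\qquad H(\kappa)=\min_{p\in\Delta}\ \max_{0\le s\le1}F(p,s).$$
The function $H$ is continuous, nondecreasing and at least $1$. We shall see that $\Gamma_d(\delta)^2=H(\kappa)$.

We begin with the transformation. The matrix $M$ below occurs in [HR] and [DVZ], where a multiple of $M$ is added to the identity. We add an indefinite matrix instead.

**Lemma 2.3.** *Let $Q$ satisfy (1) with $0<\delta<1$. For $0\le s<1$ put*
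$$M=\sum\lambda_ia_ia_i^T,\qquad R_s=I+\frac{s}{\delta^2(1-\delta^2)}\,(M^2-yy^T).\tag{3}$$
*The eigenvalues of $M$ are $\delta^2$ and $(1-\delta^2)p_1,\dots,(1-\delta^2)p_d$ for some $p\in\Delta$. The matrix $R_s$ is positive definite, and*
$$\gamma(R_s^{1/2},Q)^2\ge\det R_s=F(p,s).$$
*In particular $\Gamma_d(\delta)^2\ge H(\kappa)$.*

Proof. By (1) we have $My=\delta^2y$. As $M$ is positive semidefinite with trace $1$, its eigenvalues have the stated form. Hence $R_s$ has the eigenvalue $1-s$ on $y$ and the eigenvalues $1+s\kappa p_i^2$ on $y^\perp$. For $x\in Q^*$ all $a_i^Tx$ are nonnegative, so that
$$\|Mx\|=\Big\|\sum\lambda_i(a_i^Tx)a_i\Big\|\le\sum\lambda_ia_i^Tx=y^Tx.$$
Thus $x^TR_sx\le1$ on $Q^*$, which gives the bound on the gain. □

To see that nothing has been lost, we examine the minimizing $p$.

**Lemma 2.4.** *Let $\kappa>d$. Let $p$ attain the minimum defining $H(\kappa)$, let $s$ maximize $F(p,\cdot)$, and put $q_i=\sqrt{s\kappa}\,p_i$. Then $0<s<1$, all $q_i$ are positive, and there is a $c>0$ with*
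$$1+q_i^2=c\,q_i\quad(i=1,\dots,d),\qquad 1-s=c\sqrt{s/\kappa}.\tag{4}$$
*After renumbering, $q_2=\dots=q_d=q\le1$ and $q_1\in\{q,1/q\}$.*

Proof. For every $p\in\Delta$ the function $\ln F(p,\cdot)$ has a negative second derivative and tends to $-\infty$ at $1$. Its derivative at $0$ is $\kappa\|p\|^2-1\ge\kappa/d-1>0$. So it has a unique maximizer $s(p)$, which is the only solution in $(0,1)$ of
$$\frac s{1-s}=\sum_{i=1}^d\frac{q_i^2}{1+q_i^2}.\tag{5}$$
By the implicit function theorem $s(p)$ is smooth in a neighborhood of $\Delta$. The function $\varphi(p)=\ln F(p,s(p))$ has the partial derivatives
$$\frac{\partial\varphi}{\partial p_i}=2\sqrt{s\kappa}\,\frac{q_i}{1+q_i^2}.$$

Now let $p$ be a minimizer. If $p_j=0<p_i$, then moving weight from $p_i$ to $p_j$ would decrease $\varphi$. Hence $p>0$ and all partial derivatives agree, which is the first part of (4). The right side of (5) then equals $\sum q_i/c=\sqrt{s\kappa}/c$, which is the second part.

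The roots of $1+q^2=cq$ are reciprocal. So it remains to exclude that two of the $q_i$ exceed $1$, say $q_1=q_2>1$. Along the line $p+\tau(1,-1,0,\dots,0)^T$ the maximizer $s$ is then an even function of $\tau$, and its derivative vanishes at $\tau=0$. Therefore the second derivative of $\varphi$ along this line is
$$4s\kappa\,\frac{1-q_1^2}{(1+q_1^2)^2}<0$$
at $\tau=0$, which contradicts minimality. □

The equations (4) are exactly what is needed to construct a worst simplex. We call a set of normals *obtuse* if any two of them have a negative scalar product.

**Lemma 2.5.** *For $\kappa>d$ there is an obtuse nearly positively spanning set $Q$ of $d+1$ points with deficiency $\delta$, such that $\gamma(B,Q)^2\le H(\kappa)$ for every $B$.*

Proof. Take $p,s,q_i,c$ from Lemma 2.4. Put $\mu_i=(1-\delta^2)p_i$ and $\mu=\mu_2$, so that $\mu_1\ge\mu$ and $\mu_1+(d-1)\mu=1-\delta^2$. Let $z$ be the vector with positive coordinates given by
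$$z_1^2=z_2^2=\frac{\mu_1+\mu}{2(1+\mu-\delta^2)},\qquad z_3^2=\dots=z_{d+1}^2=\frac{\mu}{1+\mu-\delta^2}.$$
It is a unit vector orthogonal to $f=(e_1-e_2)/\sqrt2$. The matrix
$$M=\mu I+(\delta^2-\mu)zz^T+(\mu_1-\mu)ff^T\tag{6}$$
has the eigenvalues $\delta^2,\mu_1,\dots,\mu_d$, and its diagonal entries are $M_{ii}=z_i^2$. Hence
$$a_i=M^{1/2}e_i/z_i,\qquad i=1,\dots,d+1,$$
are linearly independent unit vectors. With $\lambda_i=z_i^2$ we find
$$y=\sum\lambda_ia_i=M^{1/2}z=\delta z,\qquad a_i^Ty=\delta^2,\qquad\sum\lambda_ia_ia_i^T=M.$$
So the $a_i$ form a nearly positively spanning set $Q$ with deficiency $\delta$, and (6) is its matrix from (3).

Put $t=s/(\delta^2(1-\delta^2))$. Then $q_i=\sqrt t\,\mu_i$ and $\sqrt{s/\kappa}=\sqrt t\,\delta^2$. Comparing eigenvalues, we see that (4) says
$$R_s=I+t(M^2-\delta^2zz^T)=c\sqrt t\,M.\tag{7}$$
Multiplication by $M^{-1}$ gives
$$M^{-1}+t(M-zz^T)=c\sqrt t\,I.$$
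The diagonal of $M-zz^T$ vanishes. Thus all diagonal entries of $R_s^{-1}=M^{-1}/(c\sqrt t)$ equal $1$, and the vectors $v_i=R_s^{-1/2}e_i$ lie on $S^d$. By (7) we have $a_j^Tv_i=0$ for $j\ne i$ and $a_i^Tv_i>0$, so they lie in $Q^*$. Now (2) yields $\gamma(B,Q)^2\le\det R_s=H(\kappa)$.

Finally, (7) and $1-s<1+q^2$ give $\delta^2<\mu$. Hence all off-diagonal entries of (6) are negative, and $Q$ is obtuse. □

We can now state the answer to our question.

**Theorem 2.6.** *Let $0<\delta<1$ and $\kappa=\delta^{-2}-1$. There is a number $\kappa_d>d$, depending only on $d$, such that*
$$\Gamma_d(\delta)^2=H(\kappa)=\begin{cases}1,&\kappa\le d,\\[2mm] \dfrac d\kappa\left(\dfrac{\kappa+d^2}{d(d+1)}\right)^{d+1},&d\le\kappa\le\kappa_d,\\[4mm] \dfrac{(1+u)^{d+1}}{u\,(2+du)},&\kappa\ge\kappa_d,\end{cases}$$
*where $u$ is the smaller root of*
$$d(d-1)u^2-(\kappa-3d+2)u+2=0.$$
*In particular $\Gamma_d(\delta)>1$ if and only if $\delta<1/\sqrt{d+1}$. The regular $d$-simplex is extremal if and only if $\kappa\le\kappa_d$. For large $d$ we have $d\ln d\le\kappa_d\le(1+o(1))\,d\ln d$.*

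Proof. Let $\kappa\le d$. For $p=(1/d,\dots,1/d)$ the concave function $\ln F(p,\cdot)$ has a nonpositive derivative at $0$, so $H(\kappa)=1$. With this $p$ the construction (6) gives a regular simplex $Q$ of deficiency $\delta$ with $\mu\le\delta^2$. The matrix $M^{1/2}=\sqrt\mu\,I+(\delta-\sqrt\mu)zz^T$ has nonnegative entries. Thus $Q^*$ contains all $e_i$, and (2) gives $\Gamma_d(\delta)=1$.

Let $\kappa>d$. Lemmas 2.3 and 2.5 give $\Gamma_d(\delta)^2=H(\kappa)$. This number exceeds $1$, as the unique maximizer $s$ is positive. To evaluate it we go through the two cases of Lemma 2.4.

If all $p_i$ equal $1/d$, then (5) gives $s=d(\kappa-d)/(\kappa(d+1))$. The value of $F$ is the second expression of the theorem, which we call $H_1(\kappa)$.

If $q_1=1/q$, we put $u=q^2$. Then (5) and $\sum q_i=\sqrt{s\kappa}$ become
$$s=\frac{1+(d-1)u}{2+du},\qquad s\kappa=\frac{(1+(d-1)u)^2}u .$$
Hence $\kappa=k(u)$ and $F(p,s)=h(u)$, where
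$$k(u)=\frac2u+3d-2+d(d-1)u,\qquad h(u)=\frac{(1+u)^{d+1}}{u(2+du)}.$$
Conversely, every positive root of $k(u)=\kappa$ defines by these formulas a point $p\in\Delta$ and a solution $s$ of (5). Therefore $H(\kappa)$ is the least of $H_1(\kappa)$ and the values of $h$ at these roots.

The function $k$ takes its minimum $\kappa_*$ at $u_*=\sqrt{2/(d(d-1))}$. For $\kappa\ge\kappa_*$ there are roots $u_-\le u_*\le u_+$, and $u_-$ decreases to $0$ as $\kappa$ grows. Differentiation gives
$$(\ln h)'(u)=\frac{d(d-1)u^2-2}{u(1+u)(2+du)}=\omega(u)\,(\ln k)'(u),\qquad\omega(u)=\frac{1+(d-1)u}{1+u}.$$
So $\ln h(u_\pm)$ has slope $\omega(u_\pm)$ as a function of $\ln\kappa$. Since $\omega$ is nondecreasing, $H_2(\kappa):=h(u_-)$ is at most $h(u_+)$. For the same reason $\ln H_2$ is concave in $\ln\kappa$, and its slope tends to $1$.

The slope of $\ln H_1$ is $d(\kappa-d)/(\kappa+d^2)$, which increases to $d$. Thus $\ln H_1-\ln H_2$ is convex in $\ln\kappa$ and tends to infinity. It is nonpositive at $\kappa_*$, because $H$ is continuous and equals $H_1$ on $(d,\kappa_*)$. So it is nonpositive exactly on an interval $[\kappa_*,\kappa_d]$, and the formula follows.

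For $d<\kappa\le\kappa_d$ we may take all $p_i$ equal in Lemma 2.5, and then $Q$ is regular. For $\kappa>\kappa_d$ the regular simplex admits the gain $\sqrt{H_1}>\sqrt H$ by Lemma 2.3.

Finally, $u_-\le u_*\le2/d$ implies $2/u_-=\kappa-O(d)$. For $\kappa/d\to\infty$ we obtain
$$H_2(\kappa)=\frac\kappa4\,\big(1+O(d/\kappa)\big).\tag{8}$$
For $\kappa=\nu d$ we have
$$\ln H_1(\kappa)=(d+1)\ln\Big(1+\frac{\nu-1}{d+1}\Big)-\ln\nu\le\nu-1-\ln\nu,\tag{9}$$
and the two sides differ by $o(1)$ if $1\le\nu=O(\ln d)$. Comparing (8) and (9) at $\nu=\ln d$ and at $\nu=(1+\varepsilon)\ln d$ gives the bounds for $\kappa_d$. □

On $S^2$, for example, $\kappa_2=8$ and $H_2(\kappa)=\kappa/4$. Thus the equilateral triangle is the worst case for $\delta\ge1/3$. For $\delta<1/3$ an isosceles triangle takes over, and $\Gamma_2(\delta)=\sqrt{1-\delta^2}/(2\delta)$.

The transformations of [B], [PS] and the first one of [HR] are *dilations* $I+(\alpha-1)ee^T$ with $e\in S^d$ and $\alpha>0$. These cannot guarantee a constant gain greater than $1$ unless $\delta=O(1/d)$.

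**Proposition 2.7.** *For $\kappa\ge d$ there is a nearly positively spanning set $Q$ with deficiency $\delta$, such that every dilation $B$ satisfies $\gamma(B,Q)^2\le1+\kappa/(d^2-1)$.*

Proof. In $\mathbb R^d=e_{d+1}^\perp$ let
$$z=(1,\dots,1)^T/\sqrt d,\qquad\mu=\frac{1-\delta^2}{d-1},\qquad M=\mu I+(\delta^2-\mu)zz^T.$$
As before, the points $\sqrt d\,M^{1/2}e_i$, $i\le d$, form a nearly positively spanning set $Q$ with deficiency $\delta$. The unit vectors $v_i$ in the directions $M^{-1/2}e_i$ lie in $Q^*$, and $\frac1d\sum v_iv_i^T=M^{-1}/\operatorname{tr}M^{-1}$. The least eigenvalue of this $d\times d$ matrix is $\beta=(d-1)/(\kappa+(d-1)^2)$.

Write $e=e'+\theta e_{d+1}$ with $e'\in\mathbb R^d$, and choose $i$ with $(e^Tv_i)^2\ge\beta\|e'\|^2$. The half circle from $-e_{d+1}$ through $v_i$ to $e_{d+1}$ lies in $Q^*$. On it $(e^Tx)^2$ takes the value $0$ and the value $(e^Tv_i)^2+\theta^2\ge\beta$. For $\alpha\le1$ the first value gives $\gamma(B,Q)\le\alpha\le1$. For $\alpha>1$ the second value and Bernoulli's inequality give
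$$\gamma(B,Q)^2\le\frac{\alpha^2}{1+(d+1)\beta(\alpha^2-1)}\le\max\Big\{1,\frac1{(d+1)\beta}\Big\}\le1+\frac\kappa{d^2-1}.\qquad\square$$

## 3 An algorithm with optimal rescaling

We use Betke's relaxation step, which consists of steps 3–6 of Algorithm 3.10 in [B]. Its input is a nearly positively spanning set $Q$ with nearest point $y$ and a normal $a$ with $a^Ty<0$. Its output is a nearly positively spanning subset of $Q\cup\{a\}$ with two properties, cf. [B, Lemma 2.10]:

- Its deficiency is at most the distance of the segment $\overline{ya}$ from the origin.
- It equals $Q\cup\{a\}$ if that set is nearly positively spanning.

The point $(y+\|y\|^2a)/(1+\|y\|^2)$ of the segment shows that $(\operatorname{def}Q)^{-2}$ grows by at least $1$.

A *rule* assigns a nonsingular matrix $B(Q)$ to each nearly positively spanning set with $0<\operatorname{def}Q\le\delta$. It may use the order in which the points entered $Q$. The rule is *invariant* if it does not depend on the coordinates, that is, if $\|B(UQ)Ux\|=\|B(Q)x\|$ for all $x$ and all orthogonal $U$.

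The *optimal rule* is $B(Q)=R_s^{1/2}$, where $R_s$ is formed as in (3) with the actual deficiency of $Q$, and $s$ maximizes $\det R_s$. It is invariant.

**Algorithm 3.1.** Fix a rule and a number $0<\delta<1/\sqrt{d+1}$.

1. Choose any normal $a$. Let $Q=\{a\}$ and $y=a$.
2. If $y=0$, stop: $P_A$ has no interior point. If $\|y\|\le\delta$, transform the instance by $B(Q)$ and go to 1.
3. If $y/\|y\|$ is feasible, return its preimage under the transformations made so far. Otherwise choose any normal $a$ with $a^Ty<0$.
4. Update $Q$ and $y$ by the relaxation step and go to 2.

By a *step* we mean the choice of a normal. A *phase* lasts from one execution of 1 to the next, and it has at most $\lceil\delta^{-2}\rceil$ steps.

**Theorem 3.2.** *Let $\rho_A\ge\rho>0$. With the optimal rule, Algorithm 3.1 finds a feasible point after at most*
$$\frac{d\ln(1/\rho)+\ln(2d+2)}{\ln\Gamma_d(\delta)}$$
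*transformations. For large $d$ and $\delta^{-2}=\lfloor d\ln d\rfloor$ the number of steps is at most*
$$(2+o(1))\,d^2\ln(1/\rho)+O(d\ln d),$$
*where $o(1)$ refers to $d\to\infty$ and is independent of $\rho$.*

Proof. The set $P_A$ contains a cap whose orthogonal projection is a $d$-ball of radius $\rho$. The surface area of $S^d$ is at most $2(d+1)$ times the volume of the unit $d$-ball. Hence
$$\ln(1/V(P_A))\le d\ln(1/\rho)+\ln(2d+2).\tag{10}$$
By Lemma 2.3, Theorem 2.6 and the monotonicity of $H$, each transformation multiplies the volume of the feasible set by at least $\Gamma_d(\delta)$. The volume never exceeds $1$, which proves the first bound.

For the stated $\delta$ we have $\kappa\le\kappa_d$, so (9) gives $\ln\Gamma_d(\delta)=(\frac12-o(1))\ln d$. Each phase has at most $d\ln d$ steps, and the second bound follows. □

A rule with a smaller gain might conceivably make up for it by improving the shape of the feasible set. The next lemma excludes this.

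**Lemma 3.3.** *Fix an invariant rule. Let $Q$ be an ordered, obtuse, nearly positively spanning set with deficiency $\delta$, and let $\gamma>\max\{1,\gamma(B(Q),Q)\}$. Then there is a constant $C$ with the following property. For every sufficiently small $\rho$, some run of Algorithm 3.1 on some instance with $\rho_A\ge\rho$ makes at least $d\ln(1/\rho)/\ln\gamma-C$ transformations.*

Proof. First we check that a phase may choose the points $a_1,a_2,\dots$ of $Q$ in this order, whenever they are among the current normals. The Gram matrix $G$ of $a_1,\dots,a_j$ is positive definite with nonpositive off-diagonal entries, so $G^{-1}$ is entrywise nonnegative. The nearest point of their affine hull has coefficients proportional to $G^{-1}(1,\dots,1)^T$, and these are positive. Hence no point is dropped, and the iterate violates the constraint $a_{j+1}$. The deficiency decreases strictly, so the phase ends exactly when all of $Q$ has been chosen. The same holds for each orthogonal image $UQ$.

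Let $B=B(Q)$ and choose an interior point $w$ of $Q^*$ with $J_B(w)<\gamma$. Put $w'=Bw/\|Bw\|$. For $\xi\in w^\perp$ we can write
$$B(w+\xi)=\|Bw\|\,\big((1+b^T\xi)\,w'+L\xi\big),\tag{11}$$
where $L:w^\perp\to w'^\perp$ is linear and $|\det L|=J_B(w)$. Let $l_1\le\dots\le l_d$ be the singular values of $L$ and $\chi=l_d/l_1$. Choose $\eta>0$ so small that $w+\xi$ satisfies the constraints of $Q$ for $\|\xi\|\le\eta$, and that
$$\eta\|b\|<1,\qquad(1-\eta\|b\|)^{-d}J_B(w)\le\gamma.$$

Let $K$ be a cap of radius $\arcsin\rho$. We construct the run phase by phase and maintain the following property. The current image of $K$ lies in the cone over $x+E$, where $x\in S^d$ and $E\subset x^\perp$ is an ellipsoid centered at the origin, with semiaxes $r_1\ge\dots\ge r_d$ and $r_1/r_d\le\chi$. Let $\sigma$ be the geometric mean of the $r_i$. At the start $E$ is a ball and $\sigma\le2\rho$.

Suppose that $\chi\sigma\le\eta$, and hence $r_1\le\eta$. Choose an orthogonal $U$ with $Uw=x$ which takes the right singular direction of $L$ belonging to $l_i$ to the axis of $E$ belonging to $r_i$. The constraints $UQ$ hold on the current image of $K$. We let the next phase choose them.

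By invariance, the transformation at the end of this phase is $BU^T$ followed by an orthogonal map. By (11), the new image of $K$ is enclosed in the same way by an ellipsoid with the semiaxes $l_ir_i/(1-\eta\|b\|)$. For $i<j$ we have
$$\frac1\chi\le\frac{l_i}{l_j}\le\frac{l_ir_i}{l_jr_j}\le\frac{r_i}{r_j}\le\chi.$$
So the property is preserved, and $\sigma$ grows by a factor of at most $\gamma^{1/d}$.

The construction can therefore be carried out for at least $d\ln(\eta/(2\chi\rho))/\ln\gamma$ phases. We stop it once this number is reached. Let $A$ consist of all constraints used, transformed back to the original coordinates. Then $K\subset P_A$, and we have described a run on $A$. □

**Theorem 3.4.** *Fix $d$, a number $0<\delta<1/\sqrt{d+1}$ and an invariant rule. Let $N(\rho)$ be the supremum of the number of transformations over all runs of Algorithm 3.1 on instances with $\rho_A\ge\rho$. Then*
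$$\liminf_{\rho\to0}\frac{N(\rho)}{\ln(1/\rho)}\ge\frac d{\ln\Gamma_d(\delta)}.$$
*For the optimal rule the limit exists and equality holds.*

Proof. Apply Lemma 3.3 to the set from Lemma 2.5 and let $\gamma$ decrease to $\Gamma_d(\delta)$. The upper bound for the optimal rule is Theorem 3.2. □

We add some remarks.

1. As in [B], the normals may be supplied by a separation oracle for a spherically convex set. Theorem 3.2 then bounds the number of oracle calls. Its leading term $2d^2\ln(1/\rho)$ agrees with the usual estimate for the ellipsoid method, including the constant.

2. By (9) we have $\delta^{-2}/\ln\Gamma_d(\delta)>2d$ for every admissible $\delta$. So no threshold and no invariant rule improves the constant $2$, as long as each phase is charged $\delta^{-2}$ steps. We do not claim that the phases really are that long. The runs used for Theorem 3.4 have $d+1$ steps per phase, and $p=(1,0,\dots,0)$ shows that $\Gamma_d(\delta)\le1/\delta$. This gives an asymptotic lower bound of $d(d+1)\ln(1/\rho)/\ln(1/\delta)$ steps. For thresholds $\delta\ge d^{-O(1)}$ a gap of order $\ln d$ remains.

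3. The value $1/\sqrt{d+1}$ also appears in the theorem of Santaló [Sa] on which Betke's transformation is based. It is the cosine of the circumradius beyond which a spherically convex set must have diameter greater than $\pi/2$.

4. In his Remarks 4 and 5 Betke proposed two transformations which he did not analyze. One makes $Q$ a regular simplex of the same circumradius, and the other stretches the normals in the direction of $y$. The optimal rule resembles both. By (7) it turns the extremal $Q$ into an orthonormal basis, which is a regular simplex of smaller circumradius. If $Q$ is a regular $d$-simplex, the rule is a stretch of the normals along $y$. These observations do not settle whether his two procedures converge.

## 4 Implementation of the algorithm

The optimal rule requires no eigenvalues. Any $B$ with $B^TB=R_s$, such as a Cholesky factor, has the same gain. The derivative of $\ln\det R_s$ can be evaluated with $O(d^3)$ operations.

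For $\kappa\ge2d$ this derivative is at least $-1/(1-s)+2/(1+2s)$, so the maximizer $s^*$ is at least $1/4$. Thus $O(\ln d)$ bisections give an $s\in[(1-1/d)s^*,s^*]$. By concavity this loses at most a fraction $1/d$ of $\ln\det R_{s^*}$, which does not affect the second bound of Theorem 3.2. A relaxation step costs $O(d^2)$ operations on average, apart from finding the violated constraint [B, Section 4]. Hence the work outside the oracle is $O(d^4\ln(2/\rho))$.

For explicitly given normals it pays to give up a constant factor in the rate and use an update of rank two. We split the normals by a hyperplane as in [HR], and we find the hyperplane by Berger's fourth moment method [Be]. The two partial sums enclose $P_A$ in a lune, which we open. Opening a lune by making its two normals orthogonal goes back to Stetsyuk [St].

**Lemma 4.1.** *Let $y=\sum_{i=1}^n\lambda_ia_i$ be a convex combination with $\|y\|^2\le1/(12(d+1))$. With $O(nd)$ operations one finds signs $\varepsilon_i$ such that, for $w=\sum\varepsilon_i\lambda_ia_i$, the matrix*
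$$R=I+\frac{3}{2\|w\|^2}\,(ww^T-yy^T)$$
*is positive definite and $J_{R^{1/2}}\ge5/4$ on $P_A$.*

Proof. For real $\tau$ we have $|\tau|\ge\psi(\tau):=\frac{\sqrt3}2(\tau^2-\tau^4/9)$. If $g$ is uniform in $\{-1,1\}^{d+1}$, then $a_i^Tg$ has second moment $1$ and fourth moment at most $3$. So $\sum\lambda_i\psi(a_i^Tg)$ has expectation at least $1/\sqrt3$.

We fix the coordinates of $g$ one by one without decreasing the conditional expectation. Suppose the fixed part of $a_i^Tg$ is $b$, and the remaining coordinates of $a_i$ have the power sums $\sigma_2,\sigma_4$. Then the conditional second and fourth moments are $b^2+\sigma_2$ and $b^4+6b^2\sigma_2+3\sigma_2^2-2\sigma_4$. Hence each coordinate costs $O(n)$ operations.

Let $\varepsilon_i=\pm1$ be the sign of $a_i^Tg$. Then $w^Tg=\sum\lambda_i|a_i^Tg|\ge1/\sqrt3$, so that
$$\|w\|^2\ge\frac1{3(d+1)}\ge4\|y\|^2.$$
With $t=3/(2\|w\|^2)$, all eigenvalues of $R$ are at least $1-t\|y\|^2\ge5/8$, and
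$$\det R=(1+t\|w\|^2)(1-t\|y\|^2)+t^2(w^Ty)^2\ge\frac52\cdot\frac58=\frac{25}{16}.$$
For $x\in P_A$ we have $|w^Tx|\le y^Tx$ and therefore $x^TRx\le1$. □

The lemma accepts any convex combination, so other inner procedures can be used. One of them is the Las Vegas algorithm of Clarkson, Hazan and Woodruff [CHW, Corollary 2.11 and its proof]. Given the normals and $\epsilon>0$, it finds a point $x$ of the unit ball and the coefficients of a convex combination $y$ of the normals with
$$\min_ia_i^Tx\ge\|y\|-\epsilon.\tag{12}$$
Its expected cost is $O(nd+\epsilon^{-2}(n+d)\ln n)$ operations.

**Theorem 4.2.** *Let $n>d$ and $\rho_A>0$. An interior point of $P_A$ can be found by relaxation and rescalings of rank at most two*

1. *deterministically with $O(n^2d\,\ln(2/\rho_A))$ operations;*
2. *with an expected number of $O(nd^2\ln n\,\ln(2/\rho_A))$ operations.*

Proof. Each phase will produce either an interior point or a combination as in Lemma 4.1. By (10) there are $O(d\ln(2/\rho_A))$ phases. The matrix $R^{-1/2}-I$ has rank at most two and is obtained from a $2\times2$ eigenvalue problem. So we can transform and renormalize all normals, and update the product of the inverse transformations, with $O(nd)$ operations per phase.

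For the first claim we keep the Gram matrix of the current normals. It costs $O(n^2d)$ operations initially and $O(n^2)$ per phase, since $R^{-1}-I$ has rank at most two. A phase starts with $z=0$ and repeatedly adds to $z$ a normal $a_j$ with $a_j^Tz\le0$. If there is none, then $z/\|z\|$ is an interior point. After $k$ additions $\|z\|^2\le k$, so for $k=12(d+1)$ the point $y=z/k$ satisfies the assumption of Lemma 4.1. Each addition changes the numbers $a_i^Tz$ by a column of the Gram matrix and costs $O(n)$ operations. Thus a phase costs $O(n^2)$.

For the second claim we use (12) with $\epsilon^{-2}=12(d+1)$. If $\|y\|>\epsilon$, then $x/\|x\|$ is an interior point. Otherwise Lemma 4.1 applies. The expected cost of a phase is $O(nd\ln n)$. □

Betke measured his experiments against Gaussian elimination, which makes $d$ steps of $O(nd)$ operations each. By Theorem 4.2, rescaled relaxation reaches this cost in expectation on every instance with $\rho_A>0$, up to the factor $\ln n\,\ln(2/\rho_A)$. We have made no numerical experiments.
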